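# Simultaneous Data Perturbations in Semidefinite Programming: Sharp Rates and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holder showed that the convergence of the central path of a linear program, under linear changes in the right-hand side and cost, is decided by the ratios of the perturbation parameters to the barrier parameter $\mu$. We determine how far this principle extends to semidefinite programs that are primal and dual strictly feasible. The unperturbed path is analytic in $\mu^{1/q}$ for a least integer $q$. Under any perturbation $\delta$ of all the data with $\|\delta\|=o(\mu^{2q/(2q+1)})$, the primal central point is asymptotically a function of $\delta/\mu$, and the exponent is best possible for every $q$. Under strict complementarity we identify this function and find the exact range of rates in which the linear programming limits are guaranteed to remain correct.

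For analytic, semialgebraic perturbations with one parameter $t$ we give a criterion that covers all rates. There are finitely many critical exponents $\lambda$ such that convergence of the ratios $\mu/t^\lambda$ is sufficient for primal convergence, and is necessary when $(\mu,t)$ varies continuously. After adjoining 1, the sets that occur are exactly the finite subsets of $\{1\}\cup(\mathbb Q\cap[1+\frac1{2q},\infty))$ that contain 1. Deciding whether 1 is the only critical exponent is coNP-hard, even under strict complementarity.

**Keywords:** Semidefinite Programming, Central Path, Interior Point Methods, Sensitivity Analysis

## 1 Introduction

Path-following algorithms often follow the central path of a problem other than the one being solved. An infeasible starting point or a regularization replaces the problem with a nearby one, and the discrepancy is removed as the barrier parameter decreases. If the optimal solution is not unique, the relative speed of these two processes decides which solution is approached, and whether any is. Holder [10] settled this question for linear programs with linear changes in the right-hand side and cost. We study it for semidefinite programs, and we also let the constraint matrices change.

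Consider the primal and dual programs
$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\}\quad\text{and}\quad\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\},\tag{1}$$
where the matrices are symmetric of order $n$, $C\bullet X=\operatorname{tr}(CX)$, and $(\mathcal AX)_i=A_i\bullet X$ for $i=1,\dots,m$. The data $D=(\mathcal A,b,C)$ are *admissible* if $\mathcal A$ is onto and both programs are strictly feasible. We write $\mathcal G$ for the set of admissible data. For $D\in\mathcal G$ the optimal sets $\mathcal P^*$ and $\mathcal D^*$ are nonempty and compact, and for $\mu>0$ the system
$$\mathcal AX=b,\quad \mathcal A^*y+S=C,\quad XS=\mu I,\quad X,S\succ0\tag{2}$$
has a unique solution $(X(\mu,D),y(\mu,D),S(\mu,D))$. Its first component minimizes $C\bullet X-\mu\ln\det X$ subject to $\mathcal AX=b$. Linear programs are the data in which $C$ and every $A_i$ are diagonal.

An infeasible interior point method replaces $b$ and $C$ with $b+\rho\,\delta b$ and $C+\tau\,\delta C$, where $\delta b$ and $\delta C$ are the initial residuals. Throughout, convergence of a ratio of parameters means convergence in $[0,\infty]$.

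**Theorem 1.1 (Holder [10])** *Consider an admissible linear program, and let $\mu^k,\rho^k,\tau^k\downarrow0$. The perturbed primal central points converge if, and only if, $\delta C$ is constant on $\mathcal P^*$ or $\tau^k/\mu^k$ converges. The dual points converge if, and only if, $\delta b$ is constant on $\mathcal D^*$ or $\rho^k/\mu^k$ converges.*

The semidefinite answer depends on one integer. The path $\mu\mapsto X(\mu,D)$ is semialgebraic and bounded near zero, so by Puiseux's theorem it is a convergent power series in $\mu^{1/q}$ for some $q$. The least such $q$ is the *ramification index* of $D$, or simply its *index* [4, 5, 15]. The index is 1 exactly when (1) has a strictly complementary solution.

This paper has three goals. The first is to find how large a perturbation can be if only its ratio to $\mu$ is to matter. Theorem 3.1 gives an analytic map $\Phi$ such that, for small $\mu$ and an arbitrary small change $\delta$ in all the data,
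$$\|X(\mu,D+\delta)-\Phi(\delta/\mu)\|\le K\,\frac{(\mu+\|\delta\|)^{1+1/(2q)}}{\mu}.$$
The exponent is best possible for every $q$.

The second goal is a semidefinite form of Theorem 1.1. Under strict complementarity, Theorem 4.2 shows that its conclusion holds if $\rho^2$, $\tau^2$, $\rho\sqrt\tau$ and $\tau\sqrt\rho$ are all $o(\mu)$. There is a single program for which the predicted limits fail along every sequence that violates this condition. Thus either $b$ or $C$ may move by $o(\mu^{1/2})$, but if they move by equal amounts the threshold is $o(\mu^{2/3})$.

The third goal is to describe what happens past these thresholds. For one-parameter perturbations, Theorem 5.1 gives a convergence criterion in terms of finitely many critical exponents. Theorems 5.2 and 6.1 determine which exponents occur, and Theorem 6.2 shows that recognizing the criterion of Theorem 1.1 is coNP-hard.

Several parts of the subject were known. The unperturbed semidefinite path converges [9], and under strict complementarity it converges to the analytic center [13] and is analytic at zero [8]. Preiß and Stoer [17] and Lu and Monteiro [12] analyze infeasible weighted paths under strict complementarity, with residuals proportional to $\mu$. Sturm and Zhang [18] show under strict complementarity that the derivatives of the central point with respect to $b$ converge. Nunez and Freund [16] bound the change in a central point for a given $\mu$, and Tsuchiya et al. [19] study limiting optimal values without strict feasibility. To our knowledge, limits of central points under simultaneous perturbations much larger than $\mu$ had been characterized only for linear programs with a fixed constraint matrix [10] (see also [11]).

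We borrow several ideas. The $\sqrt\mu$ scale of the off-diagonal blocks appears in [12, 13, 17]. The game in Section 4 comes from the marginal value theorem of Mills [14] and Williams [20] (see also [7]). The induced data in Section 3 are motivated by the induced sequences of [10]. Section 6 uses the principle that a central point has the largest orders of magnitude available in a level set [1, 3], and the encoding of averages by matrices of order two [2].

## 2 Preliminary Results

The results in this section are of a familiar kind, and we prove them in the form that we need. Matrix norms are Frobenius norms, and $K$ is a constant that may change from line to line. We write $a\asymp a'$ if the ratio is bounded above and away from zero. The solution of (2) is semialgebraic, and by the implicit function theorem it is analytic on $(0,\infty)\times\mathcal G$. We use basic facts about semialgebraic functions from [6], in particular that a bounded semialgebraic function of $t>0$ has a limit at zero.

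**Lemma 2.1** *Let $D\in\mathcal G$, let $R$ and $G$ be invertible matrices, and let $t>0$ and $y\in\mathbb R^m$. Define $\tilde D$ by*
$$\tilde{\mathcal A}V=G\mathcal A(RVR^T),\qquad\tilde b=Gb,\qquad\tilde C=t^{-1}R^T(C-\mathcal A^*y)R.$$
*Then $\tilde D\in\mathcal G$ and $X(\mu,D)=R\,X(\mu/t,\tilde D)R^T$.*

**Proof:** Substitute $X=RVR^T$ and $S=tR^{-T}\tilde SR^{-1}$ in (2). ■

The next lemma locates a central point from an approximate one.

**Lemma 2.2** *Let $D\in\mathcal G$ and $W\succ0$, and suppose that $\tilde X$ and $(\tilde y,\tilde S)$ satisfy the linear equations in (2). If*
$$\varepsilon=\|W^{-1/2}\tilde XW^{-1/2}-I\|+\|\mu^{-1}W^{1/2}\tilde SW^{1/2}-I\|\le1/4,$$
*then $\|W^{-1/2}X(\mu,D)W^{-1/2}-I\|$ and $\|\mu^{-1}W^{1/2}S(\mu,D)W^{1/2}-I\|$ are at most $3\varepsilon$.*

**Proof:** After rescaling we have $W=I$ and $\mu=1$. Write $\tilde X=I+E$, $\tilde S=I+F$, $X=X(1,D)$ and $h=\|X^{1/2}-X^{-1/2}\|$. The eigenvalues of $X^{\pm1/2}$ are at most $1+h$, so $\|X^{\pm1}-I\|\le h(1+h)$. The linear equations give $(X-\tilde X)\bullet(X^{-1}-\tilde S)=0$, and therefore
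$$h^2=E\bullet F-(X-I)\bullet F-E\bullet(X^{-1}-I)\le\varepsilon^2/4+\varepsilon h(1+h).$$
Since $\varepsilon\le1/4$, we have $3h^2\le4\varepsilon h+\varepsilon^2$. Hence $h\le2\varepsilon$ and $h(1+h)\le3\varepsilon$. ■

**Lemma 2.3** *The set $\mathcal G$ is open. If $\mathcal K\subset\mathcal G$ is compact, then the solutions of (2) are bounded over $D\in\mathcal K$ and $0<\mu\le1$. Moreover, for $D,D'\in\mathcal K$ and $0<\mu\le1$,*
$$\|X(\mu,D')-X(\mu,D)\|\le K\|D'-D\|/\mu.$$

**Proof:** A strictly feasible pair $(X^0,y^0)$ remains so for nearby data once $X^0$ is projected onto the new affine space. So $\mathcal G$ is open, and the data in $\mathcal K$ have strictly feasible points $X^0,S^0$ with eigenvalues in a fixed compact subset of $(0,\infty)$. The identity $X\bullet S^0+X^0\bullet S=n\mu+X^0\bullet S^0$ bounds $X$ and $S$, and hence $y$.

Let $W=X(\mu,D)$, so that $\|W^{-1}\|\le K/\mu$. Apply Lemma 2.2 to $D'$, with $\tilde X$ the projection of $W$ onto $\{X:\mathcal A'X=b'\}$ and $\tilde y=y(\mu,D)$. Then $\varepsilon\le K\|D'-D\|/\mu$. This proves the estimate if $\varepsilon\le1/4$, and otherwise it follows from boundedness. ■

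If $X=X(\mu,D)$ and $X'$ is primal feasible, then
$$0\le\mu X^{-1}\bullet X'=n\mu+C\bullet(X'-X)\qquad\text{and}\qquad X'\preceq(X^{-1}\bullet X')X.\tag{3}$$

We call a semialgebraic function of a small positive variable *meromorphic* if it is a convergent Laurent series, and *regular* if it is a convergent power series. A bounded meromorphic function is regular.

Halická [8] proved that strict complementarity implies index 1. Conversely, if $X(\mu,D)$ is regular in $\mu$, then so is $S=\mu X^{-1}$. Differentiating $XS=\mu I$ at zero shows that the limits of $X$ and $S$ have no common null vector, which is strict complementarity.

Our examples are written with scalar variables. A constraint $a^2\le a'a''$ means $\left(\begin{smallmatrix}a'&a\\a&a''\end{smallmatrix}\right)\succeq0$, a constraint $a^2\le a'$ is the case $a''=1$, and $X$ is the block diagonal matrix of all slacks. A change in the constant terms is then a change in $b$, and a change in the objective is a change in $C$. Such a program is admissible if it is strictly feasible and has bounded level sets. The central point of a direct sum of programs is the direct sum of their central points.

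## 3 Arbitrary Perturbations of All the Data

Lemma 2.3 says that perturbations of size $o(\mu)$ are negligible. To treat a perturbation of size $t\gg\mu$, we rescale the program at the unperturbed central point with parameter $t$. The rescaled program is a perturbation of size $t^{1/(2q)}$ of an admissible program, and Lemma 2.3 applies again.

**Lemma 3.1** *Let $D\in\mathcal G$ have index $q$, and put $t=s^{2q}$. There are matrices $R(s)$ and induced data $\tilde D(s,g)$, affine in $g=(g_{\mathcal A},g_b,g_C)$, with the following properties.*

1. *$R$ and the coefficients of $\tilde D$ are regular in $s$, and $\tilde D(0,0)\in\mathcal G$.*
2. *For all $\mu>0$ and all small $s>0$ and $g$,*
$$X(\mu,D+tg)=R(s)\,X(\mu/t,\tilde D(s,g))\,R(s)^T.\tag{4}$$
3. *If $D$ and $g$ are diagonal, then $\tilde D(s,g)$ is diagonal and is regular in $t$.*

**Proof:** Let $X=X(t,D)$ and $y=y(t,D)$. The matrix $X$ is regular in $s^2$. So are $S(t,D)=tX^{-1}$ and $y$, because they are meromorphic and bounded.

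Write $X=L\Delta L^T$ with $L$ unit lower triangular and $\Delta$ diagonal. Both factors are meromorphic in $s^2$, so $R=L\Delta^{1/2}$ is meromorphic in $s$. Since $RR^T=X$ is bounded, $R$ is regular.

Apply the Gram–Schmidt process to the matrices $R^TA_iR$, and let $G$ be the matrix of coefficients that produces the orthonormal system. The norm of a meromorphic matrix is meromorphic, so $G$ is meromorphic. Each row $\gamma$ of $G$ satisfies
$$1=\|R^T(\mathcal A^*\gamma)R\|\ge\lambda_{\min}(X)\,\|\mathcal A^*\gamma\|\ge t\|\gamma\|/K.$$
Hence $tG$ is regular. The map $\mathcal A_sV=G\mathcal A(RVR^T)$ has orthonormal rows, so it is regular and is onto at $s=0$.

With these $R$, $G$, $t$ and $y$, Lemma 2.1 transforms $D+tg$ into
$$\tilde{\mathcal A}V=\mathcal A_sV+tG\,g_{\mathcal A}(RVR^T),\qquad\tilde b=\mathcal A_sI+tG\,g_b,\qquad\tilde C=I+R^T(g_C-g_{\mathcal A}^*y)R.$$
All coefficients are regular, and for $g=0$ the identity matrix is primal and dual feasible. This proves the first two statements.

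A linear program has a strictly complementary solution, so its index is 1. Its matrix $R$ is diagonal, and $R^TMR=XM$ is regular in $t$ for every constant diagonal $M$. The Gram–Schmidt argument can therefore be carried out in the variable $t$, which proves the third statement. ■

**Theorem 3.1** *Let $D\in\mathcal G$ have index $q$. The limit*
$$\Phi(g)=\lim_{t\downarrow0}X(t,D+tg)$$
*exists for every $g$ and is analytic in $g$. For all sufficiently small $\mu>0$ and $\delta=(\delta\mathcal A,\delta b,\delta C)$,*
$$\|X(\mu,D+\delta)-\Phi(\delta/\mu)\|\le K\,\frac{(\mu+\|\delta\|)^{1+1/(2q)}}{\mu}.\tag{5}$$

**Proof:** Choose $s_0,g_0\in(0,1]$ so that (4) holds and $\tilde D(s,g)$ lies in a compact subset of $\mathcal G$ for $s\le s_0$ and $\|g\|\le g_0$. On this set $\tilde D(s,g)-\tilde D(0,g)$ and $R(s)-R(0)$ are $O(s)$. Lemma 2.3 gives, for $0<\nu\le1$,
$$\|X(\nu t,D+tg)-R(0)X(\nu,\tilde D(0,g))R(0)^T\|\le Ks/\nu.\tag{6}$$
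Letting $t\downarrow0$ shows that
$$\Phi(g/\nu)=R(0)X(\nu,\tilde D(0,g))R(0)^T.\tag{7}$$
Since $\nu$ can be arbitrarily small, $\Phi$ exists and is analytic everywhere. Inequality (5) is (6) with $t=(\mu+\|\delta\|)/g_0$, $\nu=\mu/t$ and $g=\delta/t$. ■

**Corollary 3.1** *If $\mu^k\downarrow0$ and $\|\delta^k\|=o((\mu^k)^{2q/(2q+1)})$, then $X(\mu^k,D+\delta^k)$ converges if, and only if, $\Phi(\delta^k/\mu^k)$ converges, and the limits agree.*

By (7), the restriction of $\Phi$ to a ray is a linear image of a central path. In particular, $\Phi(\xi g)$ has a limit $\Phi_\infty(g)$ as $\xi\to\infty$. We show in Corollary 6.1 that the exponent in (5) is sharp.

## 4 Characterizing Convergence Under Strict Complementarity

In this section $D\in\mathcal G$ has a strictly complementary solution $(X^*,y^*,S^*)$. We identify $\Phi$ and refine (5) so that $b$ and $C$ can move at different rates.

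Choose an orthonormal basis in which $X^*=\operatorname{diag}(X_B^*,0)$ and $S^*=\operatorname{diag}(0,S_N^*)$, with $X_B^*,S_N^*\succ0$. The subscripts $B$ and $N$ denote the diagonal blocks, and $U$ denotes the off-diagonal block. For a perturbation $\delta$, put
$$\alpha=\|\delta\mathcal A\|,\qquad p=\mu+\alpha+\|\delta b\|,\qquad d=\mu+\alpha+\|\delta C\|,\qquad\kappa=\frac{p\sqrt d+d\sqrt p}{\mu}.$$
On the relative interior of $\mathcal P^*\times\mathcal D^*$ consider the convex-concave function
$$\delta C\bullet X+y^T(\delta b-\delta\mathcal AX)-\mu\ln\det X_B+\mu\ln\det S_N.\tag{8}$$
Its first two terms are the payoff of the marginal value game.

We make two normalizations, each of which changes $p$ and $d$ by bounded factors and changes (8) by at most a constant. First, we translate $y$ by $y^*$. This replaces $C$ with $S^*$ and $\delta C$ with $\delta C-\delta\mathcal A^*y^*$. Second, we choose a basis of $\mathbb R^m$ adapted to the nested subspaces
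$$\{y:(\mathcal A^*y)_B=0,\ (\mathcal A^*y)_U=0\}\subseteq\{y:(\mathcal A^*y)_B=0\}.$$
The unperturbed constraints become
$$\begin{aligned}\mathcal A_{1B}X_B+\mathcal A_{1U}X_U+\mathcal A_{1N}X_N&=b_1,\\ \mathcal A_{2U}X_U+\mathcal A_{2N}X_N&=0,\\ \mathcal A_{3N}X_N&=0,\end{aligned}\tag{9}$$
where $\mathcal A_{1B}$, $\mathcal A_{2U}$ and $\mathcal A_{3N}$ are onto. The last two right-hand sides vanish because $X^*$ is feasible. The elements of $\mathcal D^*$ are given by $y_1=0$, $y_2=0$ and $S_N=S_N^*-\mathcal A_{3N}^*y_3\succeq0$.

**Lemma 4.1** *The function (8) has a unique saddle point $(\bar X,\bar y,\bar S)$. It depends only on $\delta/\mu$, and it satisfies $\|\bar X_B^{-1}\|\le Kd/\mu$ and $\|\bar S_N^{-1}\|\le Kp/\mu$.*

**Proof:** With a multiplier $\pi$, the saddle point conditions are
$$\begin{aligned}\mathcal A_{1B}\bar X_B&=b_1,&\mu\bar X_B^{-1}&=\delta C_B-\mathcal A_{1B}^*\pi-\delta\mathcal A_{3B}^*\bar y_3,\\ \bar S_N&=S_N^*-\mathcal A_{3N}^*\bar y_3,\qquad&\mu\mathcal A_{3N}\bar S_N^{-1}&=\delta b_3-\delta\mathcal A_{3B}\bar X_B.\end{aligned}\tag{10}$$
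These are the central path equations for
$$\min\{\delta C_B\bullet X_B+S_N^*\bullet X_N:\ \mathcal A_{1B}X_B=b_1,\ \ \delta\mathcal A_{3B}X_B+\mathcal A_{3N}X_N=\delta b_3,\ \ X_B,X_N\succeq0\}.$$
We check that this program is admissible. Its constraint map is onto. If $(X^0,y^0,S^0)$ is strictly feasible for $D$, then $\mathcal A_{3N}X_N^0=0$ and $-\mathcal A_{1B}^*y_1^0=S_B^0\succ0$. A strictly feasible primal point is obtained from $X_B=X_B^*$ by adding a large multiple of $X_N^0$ to any solution $X_N$ of the second equation. A strictly feasible dual point has $y_3=0$ and $\pi$ equal to a large multiple of $y_1^0$. So (10) has a unique solution. Dividing (8) by $\mu$ shows that the saddle point depends only on $\delta/\mu$.

The points $\bar X$ and $\bar y$ lie in compact sets, and (10) gives
$$\mu\bar X_B^{-1}\bullet(X_B^*-\bar X_B)=(\delta C_B-\delta\mathcal A_{3B}^*\bar y_3)\bullet(X_B^*-\bar X_B)=O(d),$$
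$$\mu\bar S_N^{-1}\bullet(S_N^*-\bar S_N)=\bar y_3^T(\delta b_3-\delta\mathcal A_{3B}\bar X_B)=O(p).$$
The bounds follow because $X_B^*$ and $S_N^*$ are fixed and positive definite. ■

**Theorem 4.1** *There are $K,\kappa_0>0$, depending only on $D$, such that $\kappa\le\kappa_0$ implies*
$$\|X(\mu,D+\delta)-\bar X\|+\|S(\mu,D+\delta)-\bar S\|\le K\kappa.$$
*In particular, $\Phi(\delta/\mu)=\bar X$.*

**Proof:** Since $\kappa\ge(p+d)/\sqrt\mu\ge2\sqrt\mu$, a small $\kappa$ forces $p+d\le\kappa$ and $D+\delta\in\mathcal G$. Let $W=\operatorname{diag}(\bar X_B,\mu\bar S_N^{-1})$. By Lemma 4.1,
$$\|W_B\|=O(1),\quad\|W_B^{-1}\|=O(d/\mu),\quad\|W_N\|=O(p),\quad\|W_N^{-1}\|=O(1/\mu).\tag{11}$$

The residual $e=b+\delta b-(\mathcal A+\delta\mathcal A)W$ is $O(p)$, and by (10) its third component is $-\delta\mathcal A_{3N}W_N=O(\alpha p)$. Back substitution in (9) provides a fixed right inverse $\mathcal R$ of $\mathcal A$ for which $(\mathcal Rv)_N$ depends only on $v_3$. Put
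$$E=\mathcal R(I+\delta\mathcal A\,\mathcal R)^{-1}e.$$
Then $\tilde X=W+E$ satisfies the perturbed primal equations, with $E=O(p)$ and $E_N=O(\alpha p)$. We estimate the $B$, $U$ and $N$ blocks with (11), and use $\alpha\le d\le1$, to obtain
$$\|W^{-1/2}EW^{-1/2}\|\le K(pd+p\sqrt d+\alpha p)/\mu\le K\kappa.$$

For the dual, (10) and Lemma 4.1 give $\pi=O(d)$. Let $\tilde S$ be the perturbed dual slack of $\tilde y=(\pi,0,\bar y_3)$, and let $F=\tilde S-\mu W^{-1}$. From (9) and (10), $F=O(d)$ and $F_B=-\delta\mathcal A_{1B}^*\pi=O(\alpha d)$. Since $\alpha\le p\le1$,
$$\mu^{-1}\|W^{1/2}FW^{1/2}\|\le K(\alpha d+d\sqrt p+dp)/\mu\le K\kappa.$$

Both $W$ and $\mu W^{-1}$ are bounded, so Lemma 2.2 places the perturbed central pair within $K\kappa$ of $(W,\mu W^{-1})$. Finally, $W-\bar X=O(p)$ and $\mu W^{-1}-\bar S=O(d)$. The last statement follows by multiplying $\mu$ and $\delta$ by a factor that tends to zero. ■

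For the rest of this section $\mathcal A$ is fixed, so (8) separates into a primal problem and a dual problem. Fix directions $\delta b$ and $\delta C$, and for $\xi\ge0$ let

- $Z(\xi)$ minimize $\xi\,\delta C\bullet X-\ln\det X_B$ over $\mathcal P^*$, and
- $Y(\xi)$ be the slack that maximizes $\xi\,\delta b^Ty+\ln\det S_N$ over $\mathcal D^*$.

These are central paths of the optimal sets. They start at the analytic centers and extend continuously to $\xi=\infty$.

Let $(\mu^k,\rho^k,\tau^k)\to0$ with $\mu^k>0$ and $\rho^k,\tau^k\ge0$, and let $(X^k,S^k)$ be the central pair for $\mu^k$, $b+\rho^k\delta b$ and $C+\tau^k\delta C$. The limits known from linear programming are expressed by
$$X^k-Z(\tau^k/\mu^k)\to0\qquad\text{and}\qquad S^k-Y(\rho^k/\mu^k)\to0.\tag{12}$$
Omitting the index $k$, the relevant condition on the rates is
$$\rho^2+\tau^2+\rho\sqrt\tau+\tau\sqrt\rho=o(\mu).\tag{13}$$
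The following example shows where the mixed terms come from.

**Example 4.1** Consider
$$\min\{z-2\tau u:\ u^2\le xw,\ \ x\le1,\ \ w\le z+\rho,\ \ z\ge0\}.$$
The unperturbed program is admissible, and its optimal set is given by $z=w=u=0$ and $0\le x\le1$. The identity $z=\frac12z+\frac12(z-w)+\frac12w$ provides a strictly complementary dual solution. The cost direction vanishes on the optimal set, so every $Z(\xi)$ has $x=1/2$.

The change in $b$ lets $u$ grow to about $\sqrt{\rho x}$, and the change in $C$ rewards this growth. Together they act on $x$ like a cost of size $\tau\sqrt\rho$. To make this precise, put $\Delta=xw-u^2$. The central path equations are
$$\frac w\Delta=\frac1{1-x},\qquad\frac u\Delta=\frac\tau\mu,\qquad\frac x\Delta=\frac1{z+\rho-w},\qquad\frac1\mu=\frac1z+\frac1{z+\rho-w}.$$
The first gives $u^2=w(2x-1)$, so $x\ge1/2$. The third then gives $w=x(z+\rho)$, and the fourth gives $z>\mu$. From the second we obtain
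$$\frac{2x-1}{(1-x)^2}=\frac{\tau^2w}{\mu^2}\ge\frac{\tau^2(\mu+\rho)}{2\mu^2}.\tag{14}$$

**Theorem 4.2** *Condition (13) implies (12). Under this condition,*

1. *$X^k$ converges if, and only if, $\delta C$ is constant on $\mathcal P^*$ or $\tau^k/\mu^k$ converges, and*
2. *$S^k$ converges if, and only if, $\delta b$ is constant on $\mathcal D^*$ or $\rho^k/\mu^k$ converges.*

*Conversely, there is one admissible, strictly complementary program, with fixed directions, for which (12) holds only along sequences that satisfy (13).*

**Proof:** Condition (13) implies $\kappa\to0$, so (12) follows from Theorem 4.1. If $\delta C$ is constant on $\mathcal P^*$, then $Z$ is constant. Otherwise $Z$ is injective on $[0,\infty]$: a finite $\xi$ is determined by the optimality condition at $Z(\xi)$, and $Z(\infty)$ is the only value on the relative boundary of $\mathcal P^*$. This proves the first statement, and the second is proved in the same way.

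For the converse, the linear equations in (2) can be written as
$$X\in X^0+\rho\,\delta X+\ker\mathcal A,\qquad S\in C+\tau\,\delta C+(\ker\mathcal A)^\perp,$$
where $\mathcal AX^0=b$ and $\mathcal A\,\delta X=\delta b$. Exchanging the two affine spaces gives another program of the form (1), in which $X$ and $S$ trade places, as do the two perturbations. Take the direct sum of Example 4.1 and its exchanged version. If (12) holds, then (14) gives $\tau^2(\mu+\rho)=o(\mu^2)$ from the first summand and $\rho^2(\mu+\tau)=o(\mu^2)$ from the second. These relations imply (13). ■

Condition (13) is needed to cover all directions, but most directions require less. The support function of $\mathcal P^*$ is differentiable almost everywhere, so almost every $\delta C$ satisfies the hypothesis of the next result.

**Theorem 4.3** *Suppose that $\delta C$ has a unique minimizer over $\mathcal P^*$. If $\rho^2=o(\mu+\tau)$, then $X^k-Z(\tau^k/\mu^k)\to0$. In particular, this holds for all rates of $\mu$ if $\rho=\tau$.*

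**Proof:** It suffices to consider a subsequence on which $\tau/\mu$ converges. If the limit is finite, then (13) holds. Otherwise $\mu$ and the left side of (13) are $o(\tau)$, and we can choose $\mu'\ge\mu$ with $\mu'=o(\tau)$ so that (13) holds for $\mu'$. The central points $\hat X^k$ for $\mu'$ and the same perturbed data tend to $Z(\infty)$.

The objective value of $X^k$ is within $n\mu$ of optimal, so (3) gives $X^k\preceq2n\hat X^k$. Every cluster point $X$ of $X^k$ lies in $\mathcal P^*$ and satisfies $X\preceq2nZ(\infty)$. Thus $Z(\infty)+\varepsilon(Z(\infty)-X)\in\mathcal P^*$ for small $\varepsilon>0$. Since $Z(\infty)$ minimizes $\delta C$ over $\mathcal P^*$, so does $X$, and hence $X=Z(\infty)$. ■

## 5 Critical Exponents

We now drop both strict complementarity and the restrictions on the rates. Let $D(t)$ be a regular curve of data with $D(0)\in\mathcal G$. Any polynomial perturbation of $(\mathcal A,b,C)$ qualifies, and so does the case $\rho=\tau=t$ of an infeasible method with a common step length. The first theorem combines the classical Newton polygon argument with Lemma 2.1.

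**Theorem 5.1** *For all $\lambda,\eta>0$ the limit*
$$X^\lambda(\eta)=\lim_{t\downarrow0}X(\eta t^\lambda,D(t))$$
*exists. Call $\lambda$ critical if $X^\lambda$ is not constant. The set $\Lambda$ of critical exponents is a finite set of rational numbers, and it has the following properties.*

1. *If $(\mu^k,t^k)\to0$ through positive values and $\mu^k/(t^k)^\lambda$ converges for each $\lambda\in\Lambda$, then $X(\mu^k,D(t^k))$ converges.*
2. *If $(\mu,t)\to0$ along a continuous curve of positive values, then $X(\mu,D(t))$ converges if, and only if, $\mu/t^\lambda$ converges for each $\lambda\in\Lambda$.*

**Proof:** Near the origin, each entry $f$ of $X(\mu,D(t))$ is bounded, continuous and semialgebraic. It therefore satisfies an identity
$$\sum_{(a,c)}\mu^at^cP_{ac}(f)=0,\tag{15}$$
where the sum is finite and nonempty and the $P_{ac}$ are nonzero polynomials. Let $\lambda_1<\dots<\lambda_J$ consist of 1 and the positive solutions of $a\lambda+c=a'\lambda+c'$, taken over all distinct pairs in all these identities. These numbers are rational.

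For $0\le j\le J$, say that a sequence $(\mu,t)\to0$ has *type $j$* if $\mu/t^{\lambda_i}$ tends to $0$ for $i\le j$ and to $\infty$ for $i>j$. Along such a sequence one monomial in (15) dominates the others, and this monomial depends only on $j$ and the entry. Its coefficient $P_{ac}(f)$ must tend to zero. Thus the cluster points of $X$ over all sequences of type $j$ form a finite set.

This set is the intersection, over small $\varepsilon>0$, of the closures of the images of
$$\{(\mu,t):\ 0<\mu,t<\varepsilon,\ \ t^{\lambda_{j+1}}/\varepsilon<\mu<\varepsilon t^{\lambda_j}\},$$
where an inequality with an undefined exponent is omitted. These regions are nonempty, nested, and convex in logarithmic coordinates. The intersection is therefore nonempty and connected, so it is a single point $X_j$. In particular, $X^\lambda$ exists and is constant unless $\lambda$ is one of the $\lambda_j$.

Now let $\lambda=\lambda_j$. Apply Lemma 2.1 to $D(t)$ with scale $t^\lambda$, with $R=X(t^\lambda,D(t))^{1/2}$ and $y=y(t^\lambda,D(t))$, and with $G$ given by the Gram–Schmidt process. The new data are $(\mathcal A_t,\mathcal A_tI,I)$, where $\mathcal A_t$ has orthonormal rows. These data and $R$ are bounded and semialgebraic in $t$, so they have limits $\hat D\in\mathcal G$ and $\hat R$. Whenever $\mu/t^\lambda\to\eta\in(0,\infty)$, it follows that
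$$X(\mu,D(t))\to\hat R\,X(\eta,\hat D)\hat R^T=X^\lambda(\eta).\tag{16}$$
Hence $X^\lambda$ is analytic.

Given $\eta_k\to0$, choose $t^k$ so small that $(\eta_k(t^k)^\lambda,t^k)$ has type $j$ and its central point is within $1/k$ of $X^\lambda(\eta_k)$. This shows that $X^\lambda(\eta)\to X_j$ as $\eta\to0$. Likewise, $X^\lambda(\eta)\to X_{j-1}$ as $\eta\to\infty$. So if $\lambda_j\notin\Lambda$, then $X_{j-1}=X^{\lambda_j}(\eta)=X_j$ for all $\eta$.

Consider a sequence as in the first statement. If one of its ratios has a limit in $(0,\infty)$, then (16) applies. Otherwise there are consecutive members $\lambda'<\lambda''$ of $\Lambda\cup\{0,\infty\}$ such that the ratios tend to $0$ for critical exponents up to $\lambda'$, and to $\infty$ for those from $\lambda''$ on. Pass to a subsequence on which all $J$ ratios converge. Its limit is one of the points $X_j$ or $X^{\lambda_j}(\eta)$ that lie between $\lambda'$ and $\lambda''$, and these points all coincide. This proves the first statement.

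If $\mu/t^\lambda$ fails to converge along a continuous curve, its cluster values fill an interval. For $\lambda\in\Lambda$ the analytic function $X^\lambda$ is not constant on that interval, and (16) completes the proof. ■

Interlacing two sequences in the first statement gives a useful test. For $\lambda'<\lambda''$,
$$X^{\lambda'}(1)\ne X^{\lambda''}(1)\quad\Longrightarrow\quad\Lambda\cap[\lambda',\lambda'']\ne\emptyset.\tag{17}$$

In this language, Theorem 1.1 says that $\Lambda\subseteq\{1\}$ for a linear program in which only $b$ and $C$ vary, and do so linearly. Table 1 lists the possibilities for three broader classes.

| Program at $t=0$ | Data that may vary | Possible critical exponents |
|---|---|---|
| Semidefinite, index $q$ | $\mathcal A,b,C$ | $\{1\}\cup(\mathbb Q\cap[1+\frac1{2q},\infty))$ |
| Semidefinite, strictly complementary | $C$ | $\{1\}\cup(\mathbb Q\cap[2,\infty))$ |
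| Linear | $\mathcal A,b,C$, remaining diagonal | $\{1,2,3,\dots\}$ |

Table 1: The critical exponents. Strict complementarity is the case $q=1$ of the first row, for which the excluded interval above 1 is $(1,3/2)$.

**Theorem 5.2** *For each class in Table 1, $\Lambda$ is contained in the indicated set.*

**Proof:** Let $\mu=\eta t^\lambda$. If $\lambda<1$, Lemma 2.3 shows that $X^\lambda(\eta)$ is the limit of the unperturbed path. So no exponent below 1 is critical. If $\lambda<2$, the same lemma lets us replace $D(t)$ with $D(0)+tg$, where $g=D'(0)$.

For $1<\lambda<1+\frac1{2q}$, Theorem 3.1 gives $X^\lambda(\eta)=\Phi_\infty(g)$, which proves the first row. In the second row $p=\mu$ and $d=O(t)$ for $1<\lambda<2$, so $\kappa\to0$. Theorem 4.1 again gives $X^\lambda(\eta)=\Phi_\infty(g)$.

For the third row, write $D(t)=D(0)+ct\,g(t)$, where the constant $c$ is so large that the regular curve $g(t)$ is small. Lemma 3.1 gives
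$$X(\mu,D(t))=R\,X(\mu/(ct),\tilde D(t))\,R^T,$$
where $R$ has a limit and $\tilde D(t)$ is a regular curve of linear programs with $\tilde D(0)\in\mathcal G$. If $\lambda>1$ is critical for $D(t)$, then $\lambda-1$ is critical for $\tilde D(t)$. Repeating this step would turn a nonintegral critical exponent into one below 1, which is impossible. ■

## 6 Realizing the Critical Exponents

We now show that nothing can be removed from Table 1. The construction makes the central point compute a piecewise linear function of orders of magnitude, and then displays the sign of the result in one bounded variable.

Fix $q\ge1$ and put $w_0=1$. We minimize $z+tv$ subject to
$$\begin{gathered}z\ge0,\qquad w_q\le z+t,\qquad w_j^2\le w_{j-1}w_{j+1}\ \ (1\le j<q),\qquad u^2\le w_1,\\0\le v\le1,\qquad0\le r\le v+u.\end{gathered}\tag{18}$$
In the *cost-only version*, $q=1$ and $w_1\le z+t$ is replaced by $w_1\le z$.

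We add finitely many *gates*. A gate is a new variable $a\ge0$ constrained in one of three ways,
$$a\le a'\ \text{ and }\ a\le a'',\qquad\quad a^2\le a'a'',\qquad\quad a^2\le a',\tag{19}$$
where $a'$ and $a''$ are $v$, $r$ or earlier gates. Finally, we select two gates $a_+$ and $a_-$ and add variables $x$ and $h$ with
$$x\le1,\qquad h^2\le xa_+,\qquad h+a_-\ge0.\tag{20}$$
In this program $\mathcal A$ is fixed, and $b$ and $C$ are affine in $t$.

**Lemma 6.1** *At $t=0$ the program is admissible and has index $q$. The limit of its central path has $v>0$.*

**Proof:** A strictly feasible point has $w_j=2^{j^2}$, $z>w_q$, $u=h=0$, $v=x=1/2$, $r=1/4$, and successively chosen small positive gates. At strictly feasible points $\ln w_j$ is convex in $j$, so $0<w_j\le w_q^{j/q}$. Hence the level sets of $z$ are bounded, and the program is admissible.

Put $\mu=s^{2q}$, $z=s^{2q}\hat z$, $w_j=s^{2j}\hat w_j$ and $u=s\hat u$. The barrier problem becomes the barrier problem with parameter 1 for the same program, except that $r\le v+u$ is replaced by $r\le v+s\hat u$. This problem has a nondegenerate minimizer at $s=0$, so its minimizer is analytic in $s$ near zero and has $v>0$ there.

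The problem is unchanged by $(s,\hat u)\mapsto(-s,-\hat u)$. Thus $\hat u$ is odd in $s$ and the other variables are even, so the original variables are analytic in $s^2=\mu^{1/q}$. Since $w_1\asymp\mu^{1/q}$, the index is exactly $q$. ■

Assign to $v$ and $r$ the functions $f_v(\theta)=1$ and $f_r(\theta)=\theta$. Assign to the three kinds of gate in (19), respectively,
$$f_a=\max(f_{a'},f_{a''}),\qquad f_a=\tfrac12(f_{a'}+f_{a''}),\qquad f_a=\tfrac12f_{a'}.$$
For $0<\mu<t<1$, let $\bar u=t^{1/(2q)}$, or $\bar u=\sqrt\mu$ in the cost-only version. Put
$$\bar v=\mu/t,\qquad\bar r=\max(\bar v,\bar u),\qquad\theta=\ln\bar r/\ln\bar v\in(0,1].$$

**Lemma 6.2** *At the central point, $a\asymp\bar v^{f_a(\theta)}$ for $v$, $r$ and every gate $a$, uniformly over $0<\mu<t<1$. The variable $x$ is a continuous, strictly decreasing function of $\omega=a_-/\sqrt{a_+}$. It tends to $3/5$ as $\omega\to0$ and to $1/2$ as $\omega\to\infty$. All other variables tend to zero as $t\to0$ and $\mu/t\to0$.*

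**Proof:** Define $X'$ by $z=\mu$, $w_j=\bar u^{2j}$, $u=\bar u$ and $x=h=0$, with $a=\bar v^{f_a(\theta)}$ for $v$, $r$ and every gate. This point is feasible and has objective value $2\mu$. The objective is nonnegative, so (3) shows that the central point $X$ satisfies
$$X'\preceq(n+2)X\qquad\text{and}\qquad z+tv\le(n+2)\mu.$$
The first relation gives the lower bounds, because $v$, $r$ and the gates are diagonal entries. The second gives $v=O(\bar v)$, $w_j=O(\bar u^{2j})$ and $|u|=O(\bar u)$. Hence $r=O(\bar r)$, and the upper bounds for the gates follow by induction. These bounds and $h^2\le a_+$ also prove the last statement.

The variables $x$ and $h$ maximize $\ln(1-x)+\ln(xa_+-h^2)+\ln(h+a_-)$. With $h=\zeta\sqrt{a_+}$, the optimality conditions are
$$x=(1+\zeta^2)/2,\qquad5\zeta^2+4\omega\zeta=1,\qquad\zeta>0.$$
The statements about $x$ follow. ■

Along $\mu=\eta t^\lambda$ with $\lambda>1$, the number $\theta$ tends to
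$$\theta(\lambda)=\min\Big\{1,\frac1{2q(\lambda-1)}\Big\},\qquad\text{or}\qquad\theta(\lambda)=\min\Big\{1,\frac\lambda{2(\lambda-1)}\Big\}$$
in the cost-only version. Let $\lambda^*=1+\frac1{2q}$ in the first case and $\lambda^*=2$ in the second. Then $\theta(\lambda)=1$ on $(1,\lambda^*]$, and $\theta(\lambda)$ is strictly decreasing on $[\lambda^*,\infty)$.

**Lemma 6.3** *Let $F(\theta)$ be computed from $1$ and $\theta$ by $L\ge1$ additions, negations and positive parts. There is a program (18)–(20) with $O(L^2)$ gates and $\omega\asymp\bar v^{cF(\theta)}$ for some $c>0$. Consequently, if $\lambda>1$ and $F(\theta(\lambda))\ne0$, then $\lambda$ is not critical. In that case $X^\lambda$ has $x=3/5$ if $F(\theta(\lambda))>0$, and $x=1/2$ if $F(\theta(\lambda))<0$.*

**Proof:** We write each intermediate function as $2^k(f_a-f_{a'})$. The third kind of gate does this for $1$ and $\theta$ with $k=1$. Applied to both $a$ and $a'$, it also increases $k$ by one without changing the function.

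Negation exchanges $a$ and $a'$. The positive part is $2^k(\max(f_a,f_{a'})-f_{a'})$. To add two functions, make their exponents $k$ equal, average their first terms, average their second terms, and increase $k$ by one. The exponent never exceeds $L+1$, so $O(L^2)$ gates suffice.

Once $F=2^k(f_a-f_{a'})$, choose gates with $f_{a_+}=f_{a'}$ and $f_{a_-}=f_a/2$. Lemma 6.2 gives the result with $c=2^{-k-1}$. ■

Each of these programs has $1\in\Lambda$. Indeed, $X^\lambda$ has $v>0$ for $\lambda<1$ by Lemma 6.1, and it has $v=0$ for $\lambda>1$. So (17) applies to every interval around 1.

**Theorem 6.1** *For each row of Table 1, every finite subset of the indicated set that contains 1 is the set of critical exponents of a program in that class. The data can be taken affine in $t$, with $\mathcal A$ fixed in the first two rows.*

**Proof:** The critical set of a direct sum is the union of the critical sets, so we may realize one exponent at a time. In the first two rows, $F=-1$ gives $\Lambda=\{1\}$. Let $\lambda_0\ge\lambda^*$ be rational, write $\theta(\lambda_0)=i/j$ with positive integers $i$ and $j$, and take $F(\theta)=i-j\theta$.

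For $\lambda>\lambda_0$, Lemma 6.3 shows that $\lambda$ is not critical and that the limit has $x=3/5$. If $\lambda_0>\lambda^*$, it also shows that no exponent in $(1,\lambda_0)$ is critical and that the limit there has $x=1/2$.

If $\lambda_0=\lambda^*$, no exponent in $(1,\lambda_0)$ is critical by Theorem 5.2. For these exponents $\theta=1$ when $t$ is small, so $\omega\asymp1$ and the limit has $x<3/5$. In both cases (17) gives $\Lambda=\{1,\lambda_0\}$.

For the third row, let $j\ge1$ and minimize $x_j$ over nonnegative variables subject to
$$x_0+x_0'=1,\qquad x_i-tx_{i-1}=1\quad(1\le i\le j).$$
This program is admissible at $t=0$, and its central point satisfies
$$\frac1{x_0}-\frac1{1-x_0}=\frac{t^j}\mu+O(t).$$
Since $x_i\to1$ for $i\ge1$, its critical set is $\{j\}$. ■

**Corollary 6.1** *For every $q$, the exponent in (5) cannot be increased, and $o$ cannot be replaced by $O$ in Corollary 3.1. This remains true if $\mathcal A$ is fixed and $b$ and $C$ vary linearly.*

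**Proof:** Take a curve $D+tg$ from Theorem 6.1 for which $D$ has index $q$ and $\lambda=1+\frac1{2q}$ is critical. Along $\mu=\eta t^\lambda$ we have $\Phi(tg/\mu)\to\Phi_\infty(g)$ for every $\eta$, whereas the limit of the central point depends on $\eta$. ■

The same construction shows that the critical set can be hard to find.

**Theorem 6.2** *It is coNP-hard to decide whether $\Lambda=\{1\}$. This holds for rational programs with blocks of order at most two that are known to be admissible and strictly complementary, with $\mathcal A$ fixed and with $b$ and $C$ affine in $t$.*

**Proof:** Take a formula in conjunctive normal form with $\ell$ variables. We list its assignments with the tent map, a standard device. Put
$$\beta_1=\theta,\qquad\beta_{i+1}=1-|2\beta_i-1|.$$
Give the two literals of the $i$th variable the values $\pm(2\beta_i-1)$. Let $\varphi(\theta)$ be the minimum, over the clauses, of the largest value of a literal in the clause, and set
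$$F(\theta)=2^{\ell+2}\min\{\varphi(\theta),\,1-\theta\}-1.$$
This function is computed with polynomially many of the operations in Lemma 6.3. We can therefore build the corresponding program with $q=1$ in polynomial time. It is admissible and strictly complementary by Lemma 6.1.

If the formula is unsatisfiable, then $\varphi\le0$ everywhere, since the signs of the literals at a point with $\varphi>0$ would give a satisfying assignment. So $F\le-1$ and $\Lambda=\{1\}$.

Suppose that there is a satisfying assignment. Start with $\beta_{\ell+1}=1/2$ and work backward, taking $\beta_i=1-\beta_{i+1}/2$ if the $i$th variable is true and $\beta_i=\beta_{i+1}/2$ otherwise. This gives $\theta_0=\beta_1\in(0,1)$ with $\varphi(\theta_0)\ge2^{-\ell}$ and $1-\theta_0\ge2^{-\ell-1}$. Thus $F(\theta_0)\ge1$, while $F(1)\le-1$. The limit of $x$ is $1/2$ for $\lambda=5/4$ and is $3/5$ for $\lambda=1+1/(2\theta_0)$. By (17), $\Lambda\ne\{1\}$. ■

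We close by showing that strict complementarity cannot be omitted from Theorem 4.2.

**Example 6.1** Minimize $z$ subject to $z\ge0$, $a\ge0$, $a^2\le z+\rho$, and (20) with $a_+=z$ and $a_-=a$. Compare the central point with the feasible point $z=\mu$, $a=\sqrt{\mu+\rho}$, $x=h=0$, as in Lemma 6.2. This gives $\omega\asymp\sqrt{1+\rho/\mu}$. Let $\tau=0$, and let $\rho$ alternate between $0$ and $\mu^{3/4}$. Then (13) holds and the cost never changes, yet $x$ does not converge.

## 7 Conclusions and Future Research

For a primal and dual strictly feasible semidefinite program of index $q$, the ratio $\delta/\mu$ governs the primal central point as long as $\|\delta\|=o(\mu^{2q/(2q+1)})$, and no larger scale works for all such programs. Under strict complementarity the limits are those of a game on the optimal sets, and (13) is the exact condition under which the linear programming limits are guaranteed. For regular one-parameter perturbations, finitely many ratios decide primal convergence along continuous curves at all rates. Their exponents are classified in Table 1, but finding them for a given program is hard.

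Three questions remain. Our criterion for unrestricted rates has one perturbation parameter, and we have no complete criterion for three independent parameters outside (13). The necessity in Theorem 5.1 concerns continuous curves, since a sequence can jump between different regimes that happen to have the same limit, and it would be useful to know when such coincidences are impossible. Finally, Table 1 describes classes of programs. We do not know how to read the least possible critical exponent above 1 from a single unperturbed program.
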